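# Non-Linear Arithmetic with Floor: Quantifier Elimination and Optimal Symbolic Bounds up to a Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding the floor function to real arithmetic destroys Tarski's theorem. We show that the theorem returns, for all first-order formulas, once conditions on the distance to the nearest integer are granted a tolerance $\delta>0$. Quantifiers may be unbounded and alternate freely, and polynomial conditions remain exact. From a formula $\phi$ we compute a quantifier-free formula, over semialgebraic functions, that lies between $\phi$ and its $\delta$-weakening. We also compute a symbolic bound on any polynomial objective that is valid under $\phi$ and pointwise no larger than every bound valid under the weakening.

These facts are provable in a simple theory $T$, that of real closed fields whose "integers" are only required to form an additive group. Thus $T$ proves every weakening of every true sentence. Without any tolerance, we show that existential satisfiability modulo $T$ is decidable. For existential assumptions and degree-compatible monomial orders, we compute polynomial bounds that are optimal modulo $T$.

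## 1 Introduction

Cyphert, Feldman, Kincaid and Reps [3] posed the *optimal symbolic-bound synthesis* (OSB) problem: find the most desirable upper bound on a term that follows from given assumptions. Their applications combine products, reciprocals and floors. We solve the following form of the problem for that language.

> **Given** a first-order formula $\phi(w,y)$, a polynomial $t(w,y)$, and a rational $\delta>0$, **find** an explicit $t^*(w)$, possibly taking the values $\pm\infty$, such that
> 1. (Bound) $\phi\models t\le t^*$;
> 2. (Optimality) $t^*\le s$ pointwise, for every function $s(w)$ with $\phi^\delta\models t\le s$.

Here $\phi^\delta$ is the *$\delta$-weakening* of $\phi$ (§3.2). It relaxes by $\delta$ each condition on the distance to the nearest integer. For example, a variable that had to be an integer may now miss by $\delta$. Polynomial equations and inequalities are unchanged.

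Some concession is necessary, because the case $\delta=0$ contains Hilbert's tenth problem [10]. The method of [3] derives a limited supply of consequences by a heuristic saturation, and returns the best bound among them. Its authors point out that they have no completeness result. The $\delta$-decision procedures of Gao, Avigad and Clarke [5] do have one, but they need every quantifier to be bounded. Symbolic bounds matter most when the variables are unbounded.

We show that boundedness is unnecessary. A semialgebraic set, however large, is close modulo the integer lattice to finitely many cosets of subtori, and these cosets can be named by semialgebraic functions of the parameters. This description has the same form as the input, so it can be used again on the next quantifier. The result is an approximate quantifier elimination for $(\mathbb R,+,\cdot,<,\mathbb Z)$, a structure whose exact theory is as hard as second-order arithmetic.

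The argument never uses that a product of integers is an integer. It therefore holds in a weak theory $T$, which turns out to be complete up to the tolerance. This makes $T$ a natural entailment relation for OSB as originally posed, and we solve that version exactly.

**Contributions**

1. Approximate quantifier elimination and decidability for real closed fields with an additive character that is standard on bounded elements (Theorem 5.2). This is a real counterpart of Hrushovski's theorem for finite fields [6].
2. Quantifier elimination and completeness of $T$, both up to $\delta$-weakening, for arbitrary first-order formulas (Theorem 5.3, Corollary 5.4).
3. A solution to the problem displayed above (Theorem 5.5).
4. An exact decision procedure for existential satisfiability modulo $T$ (Theorem 6.3). It extends to polynomial OSB modulo $T$, for existential assumptions and degree-compatible orders (Theorem 6.4).
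5. A boundary for the limit $\delta\to0$: it is decidable for existential sentences and undecidable with one alternation (Theorem 6.5).

These are computability results. We claim no complexity bound and report no implementation. §7 reviews earlier work, and the appendices contain the proofs.

## 2 Overview

Suppose a contract converts an integer amount $a$ at a rate $\alpha$, and rounds the result to a nearest integer $u$. Write $\|x\|$ for the distance from $x$ to the nearest integer. We want to bound the loss $t=\alpha a-u$ in terms of $\alpha$, under
$$\phi\;\triangleq\; 0\le\alpha\le1\ \wedge\ \|a\|\le0\ \wedge\ \|u\|\le 0\ \wedge\ -\tfrac12\le \alpha a-u\le\tfrac12 .$$

Reasoning over the reals gives only $t\le\frac12$. The true supremum is $\frac12-\frac1{2q}$ when $\alpha=p/q$ in lowest terms with $q$ odd, and $\frac12$ otherwise. This function has a dense set of discontinuities.

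With a tolerance, finitely many cases suffice. One valid answer is
$$t^*(\alpha)=\begin{cases}\frac12-\frac1{2q}&\text{if }\alpha=p/q\text{ in lowest terms, }q\text{ odd, }q<\frac1{2\delta},\\[2pt] \frac12&\text{for all other }\alpha\in[0,1].\end{cases}$$
Indeed, for a larger odd $q$, moving $u$ by $\frac1{2q}\le\delta$ raises the worst loss to $\frac12$.

The explanation is geometric. The line $\{(a,\alpha a)\}$ winds around the torus $\mathbb R^2/\mathbb Z^2$. At a fixed resolution it looks either like the whole torus or like one of finitely many circles.

The same happens in general. A long semialgebraic curve contains a long, nearly straight piece. By Dirichlet's approximation theorem, that piece follows a short integer vector $v$, so it nearly traces a full circle in the torus. We can then project along $v$ and continue in one dimension fewer (§4).

Some bounds depend on exact ties and do not survive weakening. The running example of [3] has $a,b,v\ge0$, $e>0$, and
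$$x=\Big\lfloor \frac{vb}e\Big\rfloor,\qquad y=\Big\lfloor \frac{v\,(b+\lfloor ab/e\rfloor)}{e+a}\Big\rfloor .$$
The first outer argument exceeds the second by $v\,(ab/e-\lfloor ab/e\rfloor)/(e+a)$. Hence $-1<x-y<\lfloor v/(e+a)\rfloor+2$. Since floors lie in a discrete additive group, it follows that
$$0\le x-y\le\lfloor v/(e+a)\rfloor+1 .$$
These are the expert's bounds, which the tool of [3] narrowly missed. The derivation takes place in $T$, and §6 decides all such consequences.

## 3 Background

Throughout, $K$ is a real closed field, $|x|$ is the maximum norm, and $|x|_2$ is the Euclidean norm.

### 3.1 Semialgebraic Sets

Unless we say otherwise, *semialgebraic* means defined by a formula of ordered fields without parameters. Such a set or function can be read in every $K$. We write $S_w$ for the fiber of $S$ over $w$. We use the following standard facts [1, 2, 4, 14].

- **(S1)** Sentences about ordered fields have the same truth value in all $K$, and this value is computable. Sentences with real parameters transfer between $\mathbb R$ and any $K\supseteq\mathbb R$.
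- **(S2)** From a semialgebraic family one can compute a semialgebraic function that picks a point in each nonempty fiber. For subsets of $K$, the supremum of the fiber is a semialgebraic function into $K\cup\{\pm\infty\}$, with $\sup\emptyset=-\infty$.
- **(S3)** The members of a semialgebraic family of subsets of $\mathbb R$ are unions of boundedly many points and open intervals. A one-variable semialgebraic function, with real parameters allowed, is $C^1$ outside a finite set.
- **(S4)** Such a function grows at most polynomially at $+\infty$.
- **(S5)** A semialgebraic set can be effectively partitioned into finitely many connected real-analytic semialgebraic manifolds. A cylindrical algebraic decomposition does this, since its sections are roots of constant multiplicity.

### 3.2 Formulas with Floor

**Definition 3.1.** The theory $T$ consists of the axioms of real closed fields and three axioms for a predicate $\mathrm{Int}$:

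1. $\mathrm{Int}$ is an additive subgroup containing $1$.
2. $\mathrm{Int}$ has no element in $(0,1)$.
3. Every $x$ has some $u\in\mathrm{Int}$ with $u\le x<u+1$.

The element $u$ is unique and is written $\lfloor x\rfloor$. We put $\|x\|=\min(x-\lfloor x\rfloor,\ \lfloor x\rfloor+1-x)$. The *standard model* is $(\mathbb R,\mathbb Z)$, and "true" refers to it.

A *formula* is built with $\wedge,\vee,\exists,\forall$ from two kinds of atoms:

- polynomial conditions $p\ge0$, $p>0$, $p=0$, $p\ne0$;
- *periodic atoms* $\|p\|\le r$ and $\|p\|>r$.

Here $p$ has rational coefficients and $r$ is rational. Every first-order formula with floors and reciprocals can be written this way. A term $\lfloor p\rfloor$ is named by a variable $u$ with $\|u\|\le0\wedge u\le p<u+1$, and a reciprocal by its defining polynomial condition. A formula is *existential* if it has no $\forall$.

**Definition 3.2.** The *weakening* $\phi^\delta$ replaces each atom $\|p\|\le r$ by $\|p\|\le r+\delta$, and each atom $\|p\|>r$ by $\|p\|>r-\delta$.

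Thus $\phi$ implies $\phi^\delta$. As in [5], the weakening depends on how $\phi$ is written.

**Definition 3.3.** A *guard* is a combination, by $\wedge$ and $\vee$, of polynomial conditions and atoms $\|g(w)\|\le r$, where $g$ is a semialgebraic function. A *guarded bound* is a finite maximum
$$t^*(w)=\max\{h_i(w):\psi_i(w)\text{ holds}\},$$
where the $\psi_i$ are guards, the $h_i$ are semialgebraic functions into $K\cup\{\pm\infty\}$, and $\max\emptyset=-\infty$.

Guards are our quantifier-free formulas. They need semialgebraic functions in order to express conditions such as $\|\sqrt w\|\le r$.

### 3.3 Characters

An element of $K$ is *bounded* if its absolute value is at most some natural number. A bounded element $x$ has a standard part $\operatorname{st}(x)\in\mathbb R$. Let $\mathbb T=\mathbb R/\mathbb Z$, and give $\mathbb T^n$ the distance induced by the maximum norm. A *subtorus* is the image in $\mathbb T^n$ of the real span of finitely many integer vectors.

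**Definition 3.4.** A *character* of $K$ is an additive homomorphism $\chi:K\to\mathbb T$ such that $\chi(x)=\operatorname{st}(x)+\mathbb Z$ for all bounded $x$. It acts on vectors coordinatewise.

In a model of $T$, the bounded elements of $\mathrm{Int}$ are the ordinary integers. Hence $\chi(x)=\operatorname{st}(x-\lfloor x\rfloor)+\mathbb Z$ is a character, and
$$\operatorname{dist}(\chi(x),0)=\operatorname{st}\|x\|. \tag{1}$$
A reader interested only in the standard model can take $K=\mathbb R$ and $\chi(x)=x\bmod1$.

## 4 Projection

This section describes a semialgebraic family modulo the integer lattice. Each point $x$ carries a *height* $z$, which will later be the value of the objective. Fix a semialgebraic family $S_w\subseteq K^n\times K$.

### 4.1 Straight Pieces

Let $n\ge1$, and let $0<\varepsilon<1$ be rational. Put
$$D=\lceil 2/\varepsilon\rceil^n,\qquad V=\{v\in\mathbb Z^n:0<|v|\le D\}.$$

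**Definition 4.1.** A point $(x,z)\in S_w$ is *$v$-good* if for every $\lambda\in[0,1]$ there is $(x',z')\in S_w$ with
$$|x'-x-\lambda v|\le\varepsilon\quad\text{and}\quad z'\ge z .$$
Let $S^v_w$ be the set of $v$-good points. Let $S^0_w$ be the set of points that are $v$-good for no $v\in V$.

These families are semialgebraic. From a good point one can approximately follow a full circle of the torus without losing height. The remaining points occupy little room.

**Lemma 4.2.** One can compute semialgebraic functions $c_1,\dots,c_N$ such that, in every $K$ and for every $w$, each $(x,z)\in S^0_w$ satisfies $|x-c_j(w)|\le\varepsilon$ for some $j$.

### 4.2 Coset Covers

Projecting the $v$-good points along $v$ and recursing gives our main geometric result.

**Theorem 4.3.** From $S$ and a rational $\varepsilon>0$ one can compute finitely many triples $(g_i,h_i,H_i)$. Here $g_i$ is a semialgebraic function into $K^n$, $h_i$ is a semialgebraic function into $K\cup\{\pm\infty\}$, and $H_i\subseteq\mathbb T^n$ is a subtorus. For every $K$, every character $\chi$ and every $w$, the cosets $C_i(w)=\chi(g_i(w))+H_i$ satisfy:

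1. For each $(x,z)\in S_w$, some $i$ has $z\le h_i(w)$ and $\operatorname{dist}(\chi(x),C_i(w))\le\varepsilon$.
2. For each $i$, each $\theta\in C_i(w)$ and each $c\in K$ with $c<h_i(w)$, some $(x,z)\in S_w$ has $z>c$ and $\operatorname{dist}(\chi(x),\theta)\le\varepsilon$.

The first property will give soundness and the second optimality. One list serves all parameter values, which is what allows quantifiers to alternate.

## 5 Elimination

### 5.1 Real-Valued Expressions

Errors are easier to track through nested quantifiers when formulas take values in $[0,1]$, as in continuous logic. Call a function on $\mathbb T^n$ or $[0,1]^n$ *effective* if it takes values in $[0,1]$, can be computed to any precision, and comes with a Lipschitz constant.

A *simple function* has the form
$$F(w)=G_{\kappa(w)}\big(\chi(g(w))\big),$$
where $g$ is a semialgebraic function into $K^n$, $\kappa$ is a semialgebraic function into a finite set of indices, and each $G_j$ is effective. An *expression* is built from simple functions by effective connectives $[0,1]^k\to[0,1]$ and by the operators $\sup_{y\in K}$ and $\inf_{y\in K}$.

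Maximizing over the cosets of Theorem 4.3 eliminates one block of variables.

**Lemma 5.1.** Let $F(w,y)$ be simple, $t(w,y)$ a polynomial, and $\varepsilon>0$ rational. One can compute finitely many simple functions $F_i(w)$ and semialgebraic functions $h_i(w)$ into $K\cup\{\pm\infty\}$ such that, for all $K,\chi,w$:

1. For each $y$, some $i$ has $h_i(w)\ge t(w,y)$ and $F_i(w)\ge F(w,y)-\varepsilon$.
2. For each $i$ and each $c<h_i(w)$, some $y$ has $t(w,y)>c$ and $F(w,y)\ge F_i(w)-\varepsilon$.

**Theorem 5.2.** From an expression $E(w)$ and a rational $\varepsilon>0$ one can compute a simple function $F$ with $|E(w)-F(w)|\le\varepsilon$ for all $K,\chi,w$. In particular, an expression without free variables has the same value for all $(K,\chi)$, and this value can be computed to any precision.

For example, given polynomials $p_1,\dots,p_k$ with rational coefficients, one can compute
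$$\inf_{x\in\mathbb R^a}\ \sup_{y\in\mathbb R^b}\ \inf_{z\in\mathbb R^c}\ \sum_j\cos\big(2\pi p_j(x,y,z)\big)$$
to any precision. This is compatible with the undecidability of real arithmetic with sine. An expression can neither test a periodic value for equality nor multiply it by an unbounded quantity.

### 5.2 Formulas

**Theorem 5.3 (Quantifier elimination).** From a formula $\phi(w)$ and a rational $\delta>0$ one can compute a guard $\psi(w)$ such that $T$ proves $\phi\to\psi$ and $\psi\to\phi^\delta$.

**Corollary 5.4 (Completeness).** Given a sentence $\phi$ and a rational $\delta>0$, an algorithm correctly asserts one of
$$T\vdash\phi^\delta\qquad\text{or}\qquad T\vdash\neg\phi .$$
Hence $T$ proves $\phi^\delta$ whenever $\phi$ is true, and refutes $\phi$ whenever $\phi^\delta$ is false.

To see what this says about ordinary arithmetic, view a prenex sentence with real and integer quantifiers and a polynomial matrix as a game. Write $\exists u\in\mathbb Z$ as $\exists u\,(\|u\|\le0\wedge\cdots)$, and $\forall u\in\mathbb Z$ as $\forall u\,(\|u\|>\delta\vee\cdots)$. In the resulting $\phi$, only the universal player may miss the integers by $\delta$. In $\phi^\delta$, only the existential player may. The algorithm therefore decides the original sentence whenever these two games have the same winner.

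### 5.3 Bounds

**Theorem 5.5.** From a formula $\phi(w,y)$, a polynomial $t(w,y)$ and a rational $\delta>0$ one can compute a guarded bound $t^*(w)$ such that $T$ proves:

1. $\phi(w,y)\to t(w,y)\le t^*(w)$;
2. $c<t^*(w)\to\exists y\,\big(\phi^\delta(w,y)\wedge t(w,y)>c\big)$.

In the standard model this says that, for every $w$,
$$\sup\{t(w,y):\phi(w,y)\}\ \le\ t^*(w)\ \le\ \sup\{t(w,y):\phi^\delta(w,y)\}.$$
This solves the problem of §1. The tolerance affects only optimality, and the bound is sound for the exact assumptions.

## 6 Exact Reasoning

We now drop the tolerance and take $T$ itself as the entailment relation.

### 6.1 Discrete Points

Call $u\in K^n$ *discrete* if the group $\mathbb Z+\mathbb Zu_1+\dots+\mathbb Zu_n$ has no element in $(0,1)$.

**Lemma 6.1.** A tuple $u\in K^n$ is discrete if and only if $K$ expands to a model of $T$ in which $u\in\mathrm{Int}^n$.

To rule out a whole family of candidate bounds, we will need several counterexamples at once, together with a very large number. Consider tuples $(u^1,\dots,u^b,\rho,\tau)$ consisting of $b$ blocks and two scalars, with $\rho\ge2$. Call such a tuple *steep* if $\tau>\rho^e$ for every $e\in\mathbb N$.

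**Lemma 6.2.** Given a semialgebraic set $S$ of such tuples, one can decide whether $S$ has, in some real closed field, a steep point each of whose blocks is discrete.

The algorithm examines the directions in which $S$ goes to infinity. If some direction satisfies no integer relation within a block, it yields the required point. Otherwise finitely many integer hyperplanes contain all candidates, and the algorithm branches on them.

**Theorem 6.3.** Satisfiability of existential formulas modulo $T$ is decidable.

The theory $T$ is necessarily weaker than true arithmetic. For unbounded $\omega$, the pair $(\sqrt2\,\omega,\omega)$ is discrete, so $T$ does not prove that $\sqrt2$ is irrational. A user may add finitely many further facts to $\phi$, such as the integrality of particular products.

### 6.2 Polynomial Bounds

A monomial order is *degree-compatible* if it refines the order by total degree. We give all constants, including $0$, the leading monomial $1$.

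**Theorem 6.4.** Let $\phi(w,y)$ be existential, $t(w,y)$ a polynomial, and $\preceq$ a computable degree-compatible order on the monomials in $w$. One can decide whether some polynomial $s(w)$ with real algebraic coefficients satisfies
$$T\vdash\phi\to t\le s .$$
If one exists, one can compute such an $s$ with the least possible leading monomial.

The variables $w$ may name floor and reciprocal terms, as in [3]. In the order $\preceq$, the result is at least as good as two kinds of competitors:

- Every polynomial in $w$ that the saturation of [3] derives, at any depth. That procedure is sound for ordered fields with uninterpreted functions, and its axioms hold in $T$ when denominators are assumed nonzero.
- Every polynomial bound with algebraic coefficients that is true under $\phi^\delta$ for some $\delta>0$. This follows by applying Corollary 5.4 to $\exists w\,\exists y\,(\phi\wedge t>s)$.

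### 6.3 Vanishing Tolerance

**Theorem 6.5.** Consider the problem of deciding, for a sentence $\phi$, whether $\phi^\delta$ is true for every $\delta>0$.

1. It is decidable for existential sentences.
2. It is undecidable for sentences with quantifier prefix $\forall\cdots\forall\exists$.

So in Corollary 5.4 the tolerance must be supplied in advance.

## 7 Related Work

*Symbolic bounds and weak theories.* OSB and its application to rounding in smart contracts are due to Cyphert et al. [3]. Their reduction is optimal for any monomial order, relative to one cone of consequences. Theorem 6.4 restricts the order but ranges over all consequences modulo $T$. Kincaid, Koh and Zhu [8] obtain decidability and complete consequence-finding by weakening the axioms that connect multiplication with order. We follow their idea of choosing a weak theory, but keep all of real algebra.

*Decidable mixed arithmetic.* Weispfenning [15] eliminates quantifiers exactly for linear arithmetic with floor. Khachiyan and Porkolab [7] solve integer optimization on convex semialgebraic sets. The recursion on lattice hyperplanes in Lemma 6.2 follows the pattern of their algorithm and of Lenstra's [9], without assuming convexity.

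*Approximate decision procedures.* We take $\delta$-weakening from Gao, Avigad and Clarke [5]. They allow arbitrary computable functions, perturb all atoms, and bound all quantifiers. We allow polynomials and periodic conditions, perturb only the latter, and leave quantifiers unbounded.

*Additive characters.* Hrushovski [6] proved quantifier elimination and decidability, in continuous logic, for the limit theory of finite fields with an additive character. The formulation of Theorem 5.2 is modeled on his. His geometric input is the Weil bound, whose role is played here by Theorem 4.3.

*Definable sets in tori.* Peterzil and Starchenko describe the closure of the image of an o-minimal set in a torus through cosets of subtori [11]. They also study Hausdorff limits of definable families [12]. These are the closest geometric precedents. Theorem 4.3 is approximate, but it is effective, tracks an objective, and holds uniformly at every parameter value. The use of asymptotic directions of nonstandard points in Lemma 6.2 is adapted from [11].

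*Open induction.* Requiring $\mathrm{Int}$ to be a ring gives the integer parts that Shepherdson [13] identified with models of open induction. Lemma 6.1 is an easy additive analogue of Wilkie's embedding theorem for that setting [16]. We make no claim about satisfiability in the stronger theory.

## A Proofs for Section 4

**Proof of Lemma 4.2.** We first work over $\mathbb R$. Fix a coordinate $l$, and let
$$I_w=\{x_l:(x,z)\in S^0_w\}.$$
By (S2), choose $(x_w(s),z_w(s))\in S^0_w$ for $s\in I_w$, semialgebraically in $(w,s)$, so that the $l$-th coordinate of $x_w(s)$ is $s$.

Partition the unit sphere of the maximum norm into finitely many semialgebraic pieces of diameter at most $\varepsilon/(2D)$. Label $s\in I_w$ *singular* unless the chosen curve is defined and $C^1$ near $s$. Label every other $s$ by the sign of $z_w'(s)$ and by the piece containing $x_w'(s)/|x_w'(s)|$. Note that $|x_w'(s)|\ge1$.

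The labels are semialgebraic in $(w,s)$. By (S3), $I_w$ is a union of points and open intervals of constant label, whose number is bounded independently of $w$. None of the intervals is singular.

We claim that each interval has length at most $D$. Otherwise the curve $x_w$ has length greater than $D$ over it, measured in the maximum norm. Parametrize a piece by this length, in a direction in which the height does not decrease. This gives
$$(\xi,\zeta):[0,D]\to S^0_w$$
with $\zeta$ nondecreasing. Put $u=\xi'(0)$. Then $|u|=1$ and $|\xi'(\sigma)-u|\le\varepsilon/(2D)$ throughout, so
$$|\xi(\sigma)-\xi(0)-\sigma u|\le\varepsilon/2\qquad(0\le\sigma\le D).$$

Dirichlet's simultaneous approximation theorem gives an integer $1\le q\le D$ and $v\in\mathbb Z^n$ with $|qu-v|\le\varepsilon/2$. The integers $|v|$ and $q$ differ by less than $1$. Hence they are equal, and $v\in V$. For $\lambda\in[0,1]$ we now have
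$$|\xi(\lambda q)-\xi(0)-\lambda v|\le\varepsilon,\qquad \zeta(\lambda q)\ge\zeta(0).$$
So $(\xi(0),\zeta(0))$ is $v$-good, contradicting its membership in $S^0_w$. This proves the claim.

Thus $I_w$ is covered by boundedly many intervals of length $\varepsilon$. Taking products over $l$, there is an $N$ for which the following holds: for every $w$, some $N$ balls of radius $\varepsilon$ cover the $x$-projection of $S^0_w$.

For each $N$ this is a first-order sentence. By (S1), we can find a suitable $N$ by search, and it works in every $K$. The centers are supplied by (S2). ∎

**Proof of Theorem 4.3.** We may assume $\varepsilon<1$, and we use induction on $n$. For $n=0$, a single triple with $h(w)=\sup S_w$ suffices.

Let $n\ge1$. Apply Definition 4.1 and Lemma 4.2 with $\varepsilon/3$ in place of $\varepsilon$. We will use that $|x-x'|\le\varepsilon/3$ implies $\operatorname{dist}(\chi(x),\chi(x'))\le\varepsilon/3$.

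*Points of $S^0$.* For each center $c_j$, output $(c_j,h_j,\{0\})$, where
$$h_j(w)=\sup\{z:(x,z)\in S_w,\ |x-c_j(w)|\le\varepsilon/3\}.$$
These triples satisfy property 2, and they give property 1 for all points of $S^0_w$.

*Points of $S^v$.* Fix $v\in V$, and extend a primitive integer vector on the line $\mathbb Rv$ to a basis of $\mathbb Z^n$. This gives integer matrices $P$ and $R$, of sizes $(n-1)\times n$ and $n\times(n-1)$, such that $PR=I$ and
$$\ker\big(P:\mathbb T^n\to\mathbb T^{n-1}\big)=\{\lambda v+\mathbb Z^n:\lambda\in[0,1]\}.$$
Integer matrices commute with $\chi$. Choose a rational $\varepsilon'>0$ such that $|d|\le\varepsilon'$ implies $|Rd|\le\varepsilon/3$.

Apply the induction hypothesis with $\varepsilon'$ to the family $\{(Px,z):(x,z)\in S^v_w\}$. For each resulting triple $(g,h,H)$, output $(Rg,\,h,\,P^{-1}H)$. The group $P^{-1}H$ is the subtorus spanned by $v$ and by the images under $R$ of the vectors spanning $H$. If $C'$ is the coset of the old triple, then the coset of the new one is $C=P^{-1}C'$.

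For property 1, let $(x,z)\in S^v_w$. By induction, some triple has $z\le h(w)$ and $P\chi(x)+d\in C'$ for a real vector $d$ with $|d|\le\varepsilon'$. Then $\chi(x)+Rd\in C$, so $\operatorname{dist}(\chi(x),C)\le\varepsilon/3$.

For property 2, let $\theta\in C$ and $c<h(w)$. Since $P\theta\in C'$, induction gives $(x,z)\in S^v_w$ with $z>c$ and $P\theta=P\chi(x)+d$, where $|d|\le\varepsilon'$. Then $\theta-\chi(x)-Rd$ lies in the kernel of $P$, so
$$\theta=\chi(x)+Rd+\lambda v\quad\text{for some real }\lambda\in[0,1].$$
Choose a rational $\lambda'\in[0,1]$ with $|\lambda-\lambda'|\,|v|\le\varepsilon/3$. Since $(x,z)$ is $v$-good, some $(x',z')\in S_w$ has $z'\ge z>c$ and $|x'-x-\lambda'v|\le\varepsilon/3$. Adding the three errors gives $\operatorname{dist}(\chi(x'),\theta)\le\varepsilon$. ∎

## B Proofs for Section 5

**Proof of Lemma 5.1.** Write $F=G_\kappa(\chi(g))$, and let $L\ge1$ be a common integer Lipschitz constant for the $G_j$. For each index $j$, apply Theorem 4.3 with $\varepsilon/L$ to the family
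$$S^{(j)}_w=\{(g(w,y),\,t(w,y)):\kappa(w,y)=j\}.$$
For each resulting triple $(g_i,h_i,H_i)$, put
$$\widehat G_i(\theta)=\max_{\eta\in H_i}G_j(\theta+\eta),\qquad F_i(w)=\widehat G_i\big(\chi(g_i(w))\big).$$
The function $\widehat G_i$ is $L$-Lipschitz, and it can be computed to any precision using a finite net of $H_i$. So $F_i$ is simple.

The value $F_i(w)$ is the maximum of $G_j$ on $C_i(w)$. The first assertion therefore follows from property 1 of Theorem 4.3 with $j=\kappa(w,y)$. The second follows from property 2, applied at a point $\theta$ where this maximum is attained. ∎

**Proof of Theorem 5.2.** We use induction on $E$. An effective connective applied to simple functions gives a simple function: concatenate the maps $g$, and combine the indices $\kappa$ into a tuple. The Lipschitz constant of the connective says how accurately its arguments must be approximated. Since $\inf_yE=1-\sup_y(1-E)$, only suprema remain.

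Given $\sup_yE(w,y)$, approximate $E$ within $\varepsilon/2$ by a simple function $F$. Apply Lemma 5.1 with $t=0$ and $\varepsilon/2$, and put
$$F'(w)=\max\big(\{0\}\cup\{F_i(w):h_i(w)>-\infty\}\big).$$
This function is simple, because the conditions $h_i(w)>-\infty$ are semialgebraic. The two assertions of the lemma give $|F'-\sup_yF|\le\varepsilon/2$, which completes the induction.

In a simple function without variables, $\kappa$ is a computable index and $g$ is a vector of real algebraic numbers. These numbers are bounded, so $\chi(g)=g\bmod\mathbb Z^n$ for all $(K,\chi)$. The value is therefore computable and independent of $(K,\chi)$. Letting $\varepsilon\to0$ proves the last statement. ∎

Two further lemmas translate between formulas and expressions. In both, $\chi$ is the character attached to a model of $T$.

**Lemma B.1.** From $\phi$ and $\delta$ one can compute an expression $E_\phi$ such that, in every model of $T$,
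$$\phi\ \Rightarrow\ E_\phi=1,\qquad E_\phi>0\ \Rightarrow\ \phi^\delta .$$

*Proof.* Translate a polynomial condition to its indicator function. For a periodic atom, let $d=\operatorname{dist}(\chi(p),0)$. Translate $\|p\|\le r$ to $1-(d-r)/\delta$, and $\|p\|>r$ to $1+(d-r)/\delta$, both truncated to $[0,1]$. By (1), both implications hold for atoms.

Translate $\wedge,\vee,\exists,\forall$ to $\min,\max,\sup,\inf$. Each operation preserves both implications. ∎

**Lemma B.2.** From a simple function $F$ one can compute a guard $\psi$ such that, in every model of $T$,
$$F\ge\tfrac23\ \Rightarrow\ \psi\ \Rightarrow\ F\ge\tfrac13 .$$

*Proof.* Write $F=G_\kappa(\chi(g))$, with Lipschitz constant $L$, and take a positive integer $M\ge12L$. For each index $j$ and each $a\in\{0,\frac1M,\dots,\frac{M-1}M\}^n$, compute a rational $q_{j,a}$ within $\frac1{12}$ of $G_j(a)$. Let
$$\psi_{j,a}\ \triangleq\ \kappa(w)=j\ \wedge\ \bigwedge_l\|g_l(w)-a_l\|\le\tfrac1M .$$
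The condition $\kappa(w)=j$ can be made quantifier-free by Tarski's theorem.

Every $w$ satisfies some $\psi_{j,a}$. Whenever it does, (1) gives
$$|F(w)-q_{j,a}|\le \tfrac LM+\tfrac1{12}\le\tfrac16 .$$
So we may take $\psi$ to be the disjunction of those $\psi_{j,a}$ with $q_{j,a}\ge\frac12$. ∎

**Proof of Theorem 5.3.** Approximate $E_\phi$ within $\frac18$ by a simple function $F$, and take $\psi$ from Lemma B.2. In every model of $T$,
$$\phi\Rightarrow F\ge\tfrac78\Rightarrow\psi\Rightarrow F\ge\tfrac13\Rightarrow E_\phi>0\Rightarrow\phi^\delta .$$
Gödel's completeness theorem gives provability in $T$. ∎

**Proof of Corollary 5.4.** For a sentence, the guard $\psi$ mentions only real algebraic numbers and their distances to ordinary integers. Its truth value is computable and is the same in all models of $T$. If $\psi$ holds, then $T\vdash\phi^\delta$. Otherwise $T\vdash\neg\phi$. The final statement follows because $(\mathbb R,\mathbb Z)$ is a model of $T$. ∎

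**Proof of Theorem 5.5.** Approximate $E_\phi(w,y)$ within $\frac18$ by a simple function $F$. Apply Lemma 5.1 to $F$ and $t$ with $\varepsilon=\frac18$. Let $\psi_i$ be the guard that Lemma B.2 gives for $F_i$, and put
$$t^*(w)=\max\{h_i(w):\psi_i(w)\}.$$
We argue in an arbitrary model of $T$.

If $\phi(w,y)$ holds, then $F(w,y)\ge\frac78$. So some $i$ has $h_i(w)\ge t(w,y)$ and $F_i(w)\ge\frac34$. Then $\psi_i(w)$ holds, and $t(w,y)\le t^*(w)$.

If $c<t^*(w)$, then some $i$ has $c<h_i(w)$ and $F_i(w)\ge\frac13$. So some $y$ has $t(w,y)>c$ and
$$E_\phi(w,y)\ge\tfrac13-\tfrac18-\tfrac18>0 .$$
Hence $\phi^\delta(w,y)$ holds. ∎

## C Proofs for Section 6

**Proof of Lemma 6.1.** A tuple in $\mathrm{Int}^n$ is discrete by the axioms.

Conversely, let $G$ be the group generated by $1$ and a discrete tuple, and let $O$ be the group of bounded elements of $K$. Then $G\cap O=\mathbb Z$. So the quotient map $O\to O/\mathbb Z$ extends to $O+G$ by sending $G$ to zero. Since $O/\mathbb Z$ is divisible, this map extends further to a homomorphism $K\to O/\mathbb Z$.

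Let $\mathrm{Int}$ be its kernel. Then $G\subseteq\mathrm{Int}$, $\mathrm{Int}\cap O=\mathbb Z$, and $K=\mathrm{Int}+O=\mathrm{Int}+[0,1)$. The axioms of $T$ follow. ∎

**Proof of Lemma 6.2.** Every real closed field embeds in one containing $\mathbb R$, and embeddings preserve steepness and discreteness. So we consider only fields $K\supseteq\mathbb R$.

*Step 1: detecting steep points.* Let $Y\subseteq\{\rho\ge2\}$ be semialgebraic, with real parameters allowed. The following are equivalent:

- (i) $Y$ has a steep point in some $K$.
- (ii) For every $e\in\mathbb N$, some real point of $Y$ has $\tau>\rho^e$.
- (iii) For some real $\rho_0$, the coordinate $\tau$ is unbounded above on the real points of $Y$ with $\rho\le\rho_0$.

Transfer gives (i)⇒(ii), an ultrapower gives (ii)⇒(i), and (iii)⇒(ii) is immediate. Suppose (iii) fails. Let $f(\rho_0)$ be the supremum of $0$ and of the values of $\tau$ on $Y\cap\{\rho\le\rho_0\}$. Then $f$ is finite, nondecreasing and semialgebraic. By (S4), some $e$ satisfies $f(\rho_0)\le\rho_0^e$ for all $\rho_0\ge2$, so (ii) fails.

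Condition (iii) is first-order in the parameters of $Y$.

Now let $u\in K^n$ be the concatenation of the blocks. We use induction on $n$. Step 1 settles the case $n=0$, so assume $n\ge1$. Let $\Lambda$ be the set of nonzero integer vectors supported in a single block.

*Step 2: directions at infinity.* Let $v=(v_1,\dots,v_k)$ be an orthonormal tuple in $\mathbb R^n$, with $0\le k\le n$. Write $u^{(i)}$ for the component of $u$ orthogonal to $v_1,\dots,v_i$. For real $M>0$, let $S_{v,M}$ be the subset of $S$ on which
$$v_i\cdot u\ \ge\ M\big(1+|u^{(i)}|_2\big)\qquad(i=1,\dots,k).$$
Let $\mathcal F_k$ be the set of $v$ such that $S_{v,M}$ has a steep point for every real $M>0$. By Step 1, $\mathcal F_k$ is semialgebraic and can be computed. We need two facts about these sets.

(a) *For every steep point of $S$ there are $k$ and $v\in\mathcal F_k$ such that $u^{(k)}$ is bounded.*

Start from $u^{(0)}=u$. While $u^{(i-1)}$ is unbounded, put
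$$v_i=\operatorname{st}\big(u^{(i-1)}/|u^{(i-1)}|_2\big).$$
This is a real unit vector orthogonal to the earlier ones, so the process stops after some $k\le n$ steps. The ratio $(v_i\cdot u)/|u^{(i-1)}|_2$ has standard part $1$, while $(1+|u^{(i)}|_2)/|u^{(i-1)}|_2$ has standard part $0$. So the point lies in $S_{v,M}$ for every real $M>0$, and $v\in\mathcal F_k$.

(b) *If $v\in\mathcal F_k$ and no $\ell\in\Lambda$ is orthogonal to all the $v_i$, then $S$ has a steep point with discrete blocks.*

For each positive integer $M$, choose a real point of $S_{v,M}$ with $\tau>\rho^M$. In an ultrapower, this sequence gives a steep point that lies in $S_{v,M}$ for all real $M>0$. For $\ell\in\Lambda$, let $i$ be least with $\ell\cdot v_i\ne0$. Then
$$\ell\cdot u=(\ell\cdot v_i)(v_i\cdot u)+\ell\cdot u^{(i)} .$$
In absolute value, the first term exceeds every real multiple of $1+|u^{(i)}|_2$. So $\ell\cdot u$ is unbounded. As this holds for every $\ell\in\Lambda$, each block is discrete.

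*Step 3: the test.* Partition all the $\mathcal F_k$ into connected analytic cells by (S5). For each cell $C$, consider the linear space
$$A_C=\{\ell\in\mathbb R^n:\ell\cdot v_i=0\text{ for all }v\in C\text{ and all }i\}.$$
It is semialgebraic, so we can compute defining linear equations with real algebraic coefficients. Expanding these coefficients in a basis of a number field gives rational equations for $A_C\cap\mathbb Q^n$. Hence we can decide whether $A_C$ meets $\Lambda$, and find a primitive vector $\ell_C\in A_C\cap\Lambda$ if it does.

Suppose some $A_C$ misses $\Lambda$. For each $\ell\in\Lambda$, the analytic function $v\mapsto\sum_i(\ell\cdot v_i)^2$ is then not identically zero on the connected manifold $C$. Its zero set is therefore closed and nowhere dense. Since $\Lambda$ is countable, Baire's theorem gives $v\in C$ outside all these zero sets. By (b), the answer is yes.

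*Step 4: branching.* Otherwise every cell has a vector $\ell_C$. By (a), at every steep point of $S$ some $\ell_C\cdot u$ is bounded.

It follows that for some $B\in\mathbb N$ the set
$$S_B=S\cap\{|\ell_C\cdot u|>B\text{ for all }C\}$$
has no steep point. If there were no such $B$, we could choose for each $B$ a real point of $S_B$ with $\tau>\rho^B$. An ultrapower would then give a steep point with all $\ell_C\cdot u$ unbounded. By Step 1, we can find $B$ by search.

A bounded integer combination of a discrete block is an ordinary integer. So every steep point with discrete blocks satisfies one of the finitely many equations
$$\ell_C\cdot u=j,\qquad j\in\mathbb Z,\quad |j|\le B .$$
For each equation, make $\ell_C\cdot u$ a coordinate by a unimodular change of variables within its block, and substitute $j$ for it. This does not change the group generated by the block and $1$. We obtain finitely many instances with $n-1$ block variables. The answer is yes exactly when it is yes for one of them. ∎

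**Proof of Theorem 6.3.** Move the existential quantifiers to the front. For each polynomial $p$ in a periodic atom, introduce a variable $u_p$ with $u_p\le p<u_p+1$. Replace $\|p\|$ by $\min(p-u_p,\,u_p+1-p)$. The resulting condition is semialgebraic, and it agrees with the original one when all $u_p$ lie in $\mathrm{Int}$.

Project onto the tuple $u=(u_p)$. By Lemma 6.1, the formula is satisfiable modulo $T$ exactly when this projection has a discrete point in some $K$. Apply Lemma 6.2 with $\rho=2$ and $\tau$ unconstrained. ∎

**Proof of Theorem 6.4.** The preceding translation gives a semialgebraic set $X$ of triples $(u,w,z)$, where $z$ is the value of $t$. Call a point of $X$ *admissible* if $u$ is discrete. By Lemma 6.1, $s$ is a bound modulo $T$ exactly when $z\le s(w)$ at all admissible points, in all $K$.

*Existence.* Put $\rho=2+|w|_2^2$. Every polynomial in $w$ is at most some power of $\rho$. So a polynomial bound exists exactly when some $\rho^e$ is a bound. By compactness, this fails exactly when some admissible point has $z>\rho^e$ for all $e$. Lemma 6.2 decides this, with $\tau=z$.

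*Templates.* Let $\mu=(\mu_1,\dots,\mu_m)$ be a tuple of monomials. An *obstruction* consists of $m+1$ admissible points $(u^j,w^j,z^j)$ in one field, scalars $\lambda_j\ge0$, and an unbounded $\tau>0$, such that
$$\sum_j\lambda_jz^j\ >\ \tau\,\Big|\sum_j\lambda_j\,\mu(w^j)\Big|_2 . \tag{2}$$
Lemma 6.2 decides whether an obstruction exists: use the blocks $u^j$, put $\rho=2$, and project out the $w^j,z^j,\lambda_j$. We claim that a bound $c\cdot\mu(w)$ with real algebraic $c$ exists if and only if there is no obstruction.

If $c\cdot\mu$ is a bound, the left side of (2) is at most $|c|_2\,|\sum_j\lambda_j\mu(w^j)|_2$. So (2) fails for unbounded $\tau$.

Conversely, suppose there is no obstruction. For $k\in\mathbb N$, define the semialgebraic set
$$X_k=\{(u,w,z)\in X:\ \ell\cdot u+j\notin(0,1)\text{ for all integral }\ell,j\text{ with }|\ell|,|j|\le k\}.$$
There is a $k$ such that (2), with $\tau=k$, fails for all real points of $X_k$ and all real $\lambda_j\ge0$. Otherwise an ultraproduct over $k$ would give an obstruction.

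Let $\Gamma\subseteq\mathbb R^m\times\mathbb R$ be the convex cone generated by the vectors $(\mu(w),z)$ for real points of $X_k$. By Carathéodory's theorem, every element of $\Gamma$ is a nonnegative combination of at most $m+1$ generators. Thus $\Gamma$ is disjoint from the open convex cone
$$U=\{(x,z):z>k|x|_2\}.$$
By separation, some linear functional $\beta z-c\cdot x$ is nonpositive on $\Gamma$ and positive on $U$. Evaluating at $(0,1)\in U$ gives $\beta>0$, so we may take $\beta=1$. Hence $z\le c\cdot\mu(w)$ on the real points of $X_k$.

The set of such $c$ is nonempty and semialgebraic, so it contains an algebraic point. For that point the inequality transfers to every $K$. All admissible points lie in $X_k$, which proves the claim. Searching over $k$ with (S1) and (S2) finds $c$.

*Optimization.* Each monomial has finitely many predecessors under $\preceq$. If a polynomial bound exists, run through the monomials in increasing order. For each one, test the template consisting of it and its predecessors. The first success gives a bound with the least leading monomial. ∎

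**Proof of Theorem 6.5.** For part 1, we claim that all weakenings of $\phi$ are true exactly when some model of $T$ satisfies $\phi^{1/\tau}$ with $\tau>0$ unbounded. For existential $\phi$, the translation in the proof of Theorem 6.3 turns the latter condition into an instance of Lemma 6.2 with $\rho=2$.

If all weakenings are true, an ultrapower of the standard model gives such a model. Conversely, such a model satisfies $\phi^{\delta/2}$ for every rational $\delta>0$. So $T$ does not refute $\phi^{\delta/2}$. By Corollary 5.4, $T$ proves $(\phi^{\delta/2})^{\delta/2}=\phi^\delta$, which is therefore true.

For part 2, given $P\in\mathbb Z[x_1,\dots,x_n]$, let
$$\phi_P\ \triangleq\ \forall x\ \exists y\ \Big(P(x)\ne0\ \vee\ \big(\|y\|\le0\ \wedge\ \bigvee_i\|x_iy\|>\tfrac14\big)\Big).$$
Every non-integer has an integer multiple at distance more than $\frac14$ from $\mathbb Z$. So if $P$ has no integer root, then $\phi_P$ and all its weakenings are true.

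Suppose instead that $a$ is an integer root, and let $\delta\le1/(4(|a|+1))$. Then $\|y\|\le\delta$ implies
$$\|a_iy\|\le|a|\,\delta\le\tfrac14-\delta\qquad\text{for all }i .$$
So $\phi_P^\delta$ fails at $x=a$. Thus all weakenings of $\phi_P$ are true exactly when $P$ has no integer root, which is undecidable [10]. ∎
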